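\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mall}{M_{\mathrm{all}}}
\newcommand{\Mcvx}{M_{\mathrm{cvx}}}
\newcommand{\wT}{\widetilde{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{\textbf{Optimal convex recovery under the condition on RIC and ROC
with arbitrary prior support information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
Prior information on the support of a sparse signal is usually exploited by
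weighting the $l_1$ norm. We ask whether another convex penalty, or another
decoder altogether, could exploit it better under the condition
$\delta_a+C\theta_{a,b}<1$. The prior may be any family of admissible supports.
The best decoder is governed by the largest size $L$ of a union of two
admissible supports. Weighted $l_1$ minimization, with weights taken from a
linear program, gives stable and robust recovery with $L$ replaced by its
fractional relaxation $L^*$. We prove that no convex penalty fixed in advance
does better, for every prior, if enough indices outside the prior are tolerated
or if the prior is repeated over many frames. The ratio $L^*/L$ is at most $4/3$,
and this loss cannot be reduced for convex penalties. For matroid priors and
totally unimodular priors there is no loss, so weighted $l_1$ minimization is
then optimal among all decoders.

\medskip
\noindent\textbf{Keywords}\quad
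Compressed sensing, Restricted isometry constant, Restricted orthogonality
constant, Weighted $l_1$ minimization, Optimal regularizer, Matroid union

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}\quad
94A12, 90C25, 90C27

\section{Introduction}\label{s1}

In compressed sensing \cite{CRT,D}, a vector $x\in\R^N$ with few significant
entries has to be found from the data
\begin{equation}\label{model}
y=Ax+z,
\end{equation}
where $A\in\R^{n\times N}$ is known, $n<N$, and the noise $z$ lies in a known set
$\mathcal B$. Two standard choices of this set are
\begin{equation}\label{noise}
\mathcal B^{l_2}(\varepsilon)=\{z:\|z\|_2\le\varepsilon\},\qquad
\mathcal B^{DS}(\varepsilon)=\{z:\|A^Tz\|_\infty\le\varepsilon\}.
\end{equation}
A common approach is to select a penalty $R$ and solve
\begin{equation}\label{prog}
\underset{x'\in\R^N}{\rm minimize}\quad R(x')\qquad
\text{subject to}\qquad y-Ax'\in\mathcal B .
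\end{equation}
For $k$-sparse signals, those with at most $k$ nonzero entries, one takes
$R=\|\cdot\|_1$. Cand\`es and Tao \cite{CT} analyzed this choice by means of two
constants.

\begin{Definition}
The restricted isometry constant (RIC) $\delta_a$ of $A$ is the least
$\delta\ge0$ with $\big|\|Au\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ for every
$a$-sparse $u$.
\end{Definition}

\begin{Definition}
For $a+b\le N$, the restricted orthogonality constant (ROC) $\theta_{a,b}$ of $A$
is the least $\theta\ge0$ with $|\langle Au,Av\rangle|\le\theta\|u\|_2\|v\|_2$
whenever $u$ is $a$-sparse, $v$ is $b$-sparse and their supports are disjoint.
\end{Definition}

Recovery conditions that combine the two constants were relaxed several times;
see \cite{CT,CWX,CZ}. We write them on a common scale. For real $M\ge a$, we say
that $A$ satisfies the \emph{condition of level $M$} if
\begin{equation}\label{cond}
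\delta_a+C_{a,b}(M)\,\theta_{a,b}<1,\qquad
C_{a,b}(M)=\max\left\{\frac{M-a}{\sqrt{ab}},\ \sqrt{\frac{M-a}{a}}\right\}.
\end{equation}
A lower level asks less of $A$. Cai and Zhang \cite{CZ} showed that, for
$a\le k$, level $2k$ suffices for $l_1$ minimization to recover all $k$-sparse
signals, and that their condition cannot be relaxed for any method. On this
scale, then, $l_1$ minimization is the best of all decoders.

Often more is known about the support than its size. Given an estimate $\wT$ of
the support, Vaswani and Lu \cite{VL} and Friedlander et al.\ \cite{FMSY} use
\[
R(x)=\|x\|_{1,w}=\sum_{i=1}^N w_i|x_i|,\qquad w\in[0,1]^N,
\]
with a reduced weight on $\wT$. Chen and Li \cite{CL} showed that this can lower
the level in \eqref{cond} when more than half of $\wT$ is correct. For zero
weights and unit columns, Herzet et al.\ \cite{HSIG} had found the sharp
coherence condition, which is the case $a=b=1$. Conditions on the RIC alone are
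given in \cite{CLW,GCN}. Needell, Saab and Woolf \cite{NSW} allow several
disjoint estimates, and note in their Remark~10 that optimizing a sufficient
condition need not give the best weights. For Gaussian measurements the choice of
weights is studied in \cite{KXAH,Fl}.

Weighting the $l_1$ norm is only one way to use a prior, and it is natural to ask
whether the optimality found by Cai and Zhang survives it. Could another convex
penalty work at a lower level? Could another decoder? We study these questions
for the most general kind of support information, a family $\F$ of admissible
supports as in model-based compressed sensing \cite{BCDH}. The answers are given
by the two numbers
\begin{equation}\label{LL}
L=\max_{S,S'\in\F}|S\cup S'|,\qquad
L^*=\min_{w\in[0,1]^N}\Big\{\sum_{i=1}^N(1-w_i)
+2\max_{S\in\F}\sum_{i\in S}w_i\Big\}.
\end{equation}
For the orders $a,b$ specified in Section~\ref{s3}, we prove the following.
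\begin{itemize}
\item The best decoder needs exactly level $L$. Weighted $l_1$ minimization with
a minimizer $w$ of \eqref{LL} works at level $L^*$. With the same weights it
works at level $L^*+2j$ when $j$ indices of the support may violate the prior.
\item For every prior with supports of size at most $k$, no convex penalty works
below level $L^*+2j$ once $j\ge L^*-k$ and $N\ge6(k+j)$. The number $L^*$ is also
the exact convex threshold per frame when the prior is repeated. This is our main
result.
\item One always has $L\le L^*\le\frac43L$, and there are priors for which every
convex penalty loses a factor arbitrarily close to $4/3$.
\item For matroids and for totally unimodular constraints, $L^*=L$. The familiar
$50\%$ rule for one estimate is a special case of the matroid union theorem.
\end{itemize}

The closest work on optimal penalties is that of Traonmilin, Gribonval and Vaiter
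\cite{TGV}. They prove that the $l_1$ norm is the best convex penalty for the
plain sparse model with respect to certain criteria derived from the RIC. For
sparsity in levels they optimize within a family of weighted $l_1$ norms. Here
the optimum is taken over all convex penalties, for an arbitrary family of
supports, and the criterion is the exact recovery threshold. Total unimodularity
was used in structured sparsity by El Halabi and Cevher \cite{EC} for a different
purpose, the computation of convex envelopes.

Section~\ref{s2} fixes notation and collects the tools. Section~\ref{s3} states
the results, and Section~\ref{s4} proves them.

\section{Preliminaries}\label{s2}

Write $[N]=\{1,\dots,N\}$. For $S\subseteq[N]$, let $\one_S$ be its indicator
vector, let $x_S$ agree with $x$ on $S$ and vanish elsewhere, and put
$w(S)=\sum_{i\in S}w_i$. The coordinate vectors are $e_i$. The vector
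$x_{\max(a)}$ keeps $a$ entries of $x$ of largest modulus. Inequalities between
vectors are meant entrywise.

A \emph{prior} is a family $\F$ of subsets of $[N]$ that is closed under taking
subsets and has $k=\max_{S\in\F}|S|\ge1$. Its signals form the set
$\Sigma_\F=\{x:\supp x\in\F\}$. The numbers $L$ and $L^*$ are defined in
\eqref{LL}, and we put
\[
L_w=\sum_{i=1}^N(1-w_i)+2\max_{S\in\F}w(S),
\]
so that $L^*=\min_wL_w$. We use two operations on priors:
\begin{itemize}
\item $\F^{+j}=\{S\cup J:S\in\F,\ J\subseteq[N],\ |J|\le j\}$ tolerates $j$
arbitrary extra indices;
\item $\F^m$ is the prior on $mN$ coordinates whose signals consist of $m$ frames,
each in $\Sigma_\F$. The frames are measured jointly by one matrix.
\end{itemize}
The symbols $k,L,L^*,L_w$ always refer to $\F$ itself.

A \emph{regularizer} is a function $R:\R^N\to\R\cup\{+\infty\}$ with convex
sublevel sets. This includes all convex penalties, with or without convex
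constraints. We say that $R$ \emph{recovers} $\Sigma_\F$ from $A$ if
$R(x+h)>R(x)$ for all $x\in\Sigma_\F$ and all nonzero $h\in\ker A$.

\begin{Definition}
Fix the orders $a,b$. Then $\Mall(\F)$ is the infimum of the $M\ge a$ such that
every matrix satisfying the condition of level $M$ is injective on $\Sigma_\F$.
Further, $\Mcvx(\F)$ is the infimum of the $M\ge a$ such that one regularizer
recovers $\Sigma_\F$ from every matrix satisfying the condition of level $M$.
\end{Definition}

Clearly $\Mall(\F)\le\Mcvx(\F)$. The regularizer may depend on $\F$, $a$, $b$ and
$M$, but not on $A$; see Remark~\ref{rdep}.

The first tool is \cite[Lemma 5.1]{CZ} in a form that allows a real parameter.

\begin{Lemma}\label{lroc}
Let $s>0$ and $\lambda\ge0$. Let $u$ be $a$-sparse, and let $v$ vanish on
$\supp u$ and satisfy $\|v\|_\infty\le\lambda$ and $\|v\|_1\le s\lambda$. Then
\[
|\langle Au,Av\rangle|\le
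\max\{s/\sqrt b,\sqrt s\}\;\theta_{a,b}\,\lambda\,\|u\|_2 .
\]
\end{Lemma}

The second is linear programming duality for $L^*$. Let
$P=\conv\{\one_S:S\in\F\}$. This is the set of vectors of inclusion probabilities
of random admissible supports.

\begin{Lemma}\label{ldual}
For every prior,
\begin{equation}\label{dual}
L\le L^*=\max\Big\{2\sum_{i=1}^Np_i:\ p\in P,\ p_i\le\tfrac12
\text{ for all }i\Big\}.
\end{equation}
If $w$ is optimal in \eqref{LL} and $p$ is optimal in \eqref{dual}, then $w_i=1$
whenever $p_i<\frac12$, and $w(S)\le L^*-k$ for all $S\in\F$.
\end{Lemma}

Both lemmas are proved in Section~\ref{s4}. The next two are classical.

\begin{Lemma}[Matroid union; {\cite[Chapter 42]{S2}}]\label{lmat}
In a matroid on $[N]$ with rank function $\rk$, the largest size of a union of
two independent sets is $\min_{Y\subseteq[N]}\{N-|Y|+2\rk(Y)\}$.
\end{Lemma}

\begin{Lemma}[Hoffman--Kruskal, Ghouila-Houri; {\cite[Chapter 19]{S1}}]\label{ltu}
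Let $B$ be a totally unimodular matrix with $N$ columns. For every integer vector
$r$, all vertices of $\{u\in[0,1]^N:Bu\le r\}$ are integral. Every
$U\subseteq[N]$ has a partition $U=S\cup S'$ with
$\|B\one_S-B\one_{S'}\|_\infty\le1$.
\end{Lemma}

For comparison we restate the guarantee of Chen and Li in terms of levels.

\begin{Theorem}[{\cite[Theorem 3.1]{CL}}]\label{tcl}
Let $|\wT|=\rho k$, and let the weight be $\omega\in[0,1]$ on $\wT$ and $1$
elsewhere. Put $\chi=(1+\rho-2\alpha\rho)k$. If $a\le k$ and $A$ satisfies the
condition of level
\begin{equation}\label{clevel}
\Big\lceil k+\omega k+(1-\omega)\sqrt\chi\,\max\{\sqrt\chi,\sqrt a\}\Big\rceil ,
\end{equation}
then weighted $l_1$ minimization recovers, stably and robustly, every $k$-sparse
signal whose support meets $\wT$ in $\alpha\rho k$ indices.
\end{Theorem}

\section{Main results}\label{s3}

We begin with a guarantee for arbitrary weights and an arbitrary prior.

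\begin{Theorem}\label{tw}
Let $w\in[0,1]^N$ and let $j\ge0$ be an integer. Suppose that $A$ satisfies the
condition of level $M\ge\max\{L_w+2j,\,2a\}$, and put
$\Delta=1-\delta_a-C_{a,b}(M)\theta_{a,b}$. Let $x\in\R^N$ and $y=Ax+z$ with
$z\in\mathcal B$, where $\mathcal B$ is one of the sets \eqref{noise}. If
$y-A\widehat x\in\mathcal B$ and $\|\widehat x\|_{1,w}\le\|x\|_{1,w}$, in
particular if $\widehat x$ solves \eqref{prog} with $R=\|\cdot\|_{1,w}$, then
\begin{equation}\label{err}
\|\widehat x-x\|_2\le2D_0\,\varepsilon
+2D_1\min_{T\in\F^{+j}}\|x_{T^c}\|_{1,w}.
\end{equation}
Here $D_0=\sqrt{M(1+\delta_a)/a}\,/\Delta$ for $\mathcal B^{l_2}(\varepsilon)$,
$D_0=\sqrt M/\Delta$ for $\mathcal B^{DS}(\varepsilon)$, and
\[
D_1=\frac{\sqrt M\,C_{a,b}(M)\,\theta_{a,b}}{(M-a)\Delta}+\frac1{2\sqrt M}.
\]
In particular, $\Mcvx(\F^{+j})\le L^*+2j$ whenever $2a\le L^*+2j$.
\end{Theorem}

\begin{Remark}
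The weights that minimize $L_w$ do not depend on $A$, $a$, $b$ or $j$. They solve
a linear program whose separation problem is to find an admissible support of
maximum weight. Whenever that problem can be solved in polynomial time, the
weights can be computed in polynomial time \cite{GLS}.
\end{Remark}

The next theorem gives the benchmark for all decoders. The number $L$ is familiar
from sampling theory for unions of subspaces \cite{LD}, and the converse uses the
extremal matrix of \cite{CZ}.

\begin{Theorem}\label{tall}
If $2a\le L$, then $\Mall(\F)=L$.
\end{Theorem}

Our main result says that no regularizer improves on Theorem~\ref{tw}.

\begin{Theorem}\label{tmain}
Let $\F$ be any prior.
\begin{description}
\item[\rm(1)] Let $j\ge L^*-k$ be an integer, let $N\ge6(k+j)$, and let
$a+\max\{a,b\}\le L^*+2j$. Then
\[
\Mcvx(\F^{+j})=L^*+2j .
\]
\item[\rm(2)] There is an integer $m_0\ge1$, depending only on $\F$, such that
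\[
\Mcvx(\F^m)=mL^*
\]
whenever $m_0$ divides $m$ and $a+\max\{a,b\}\le mL^*$. For fixed $a$ and $b$,
$\Mcvx(\F^m)/m\to L^*$ as $m\to\infty$.
\end{description}
In both cases the optimum is attained by weighted $l_1$ minimization with a
minimizer $w$ of \eqref{LL}, repeated on each frame in case {\rm(2)}.
\end{Theorem}

The largest unions of two supports in $\F^{+j}$ and in $\F^m$ have sizes $L+2j$
and $mL$. So convexity costs exactly $L^*-L$ in case (1), and $L^*-L$ per frame
in case (2), for all orders covered by both theorems. We now determine how large
this cost can be.

\begin{Theorem}\label{tgap}
For every prior,
\begin{equation}\label{gap}
L\le L^*\le\min\{2k,\ 2L-k\}\le\tfrac43L .
\end{equation}
Hence $\Mcvx(\F)\le\frac43\Mall(\F)$ if $2a\le L$. Conversely, for $d\ge2$ and
$N\ge2^d-1$ there is a prior with $L=3\cdot2^{d-2}$ such that, for all $a\le L/2$
and all $b\le N-a$,
\[
\Mall(\F)=3\cdot2^{d-2},\qquad\Mcvx(\F)=2^d-1 .
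\]
For this prior there is a single matrix that satisfies the condition of every
level below $2^d-1$ and from which no regularizer invariant under sign changes of
the coordinates recovers $\Sigma_\F$.
\end{Theorem}

For many priors the cost is zero or small.

\begin{Proposition}\label{pnogap}
\begin{description}
\item[\rm(1)] If $\F$ is the family of independent sets of a matroid, then
$L^*=L$, and some $w\in\{0,1\}^N$ is optimal.
\item[\rm(2)] Let $\F=\{S:B\one_S\le r\}$, where $B$ is a nonnegative matrix with
$\ell$ rows. Then $L^*\le L+2\ell$.
\item[\rm(3)] If in {\rm(2)} the matrix $B$ is totally unimodular and $r$ is
integral, then $L^*=L$.
\end{description}
In cases {\rm(1)} and {\rm(3)}, weighted $l_1$ minimization attains $\Mall(\F)$
for all $a\le L/2$ and all $b\le N-a$.
\end{Proposition}

\begin{Remark}
Case (1) covers bounds on the number of nonzero entries in any collection of
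disjoint or nested sets. It also covers tracking, where each nonzero entry lies
in its own known window and the windows overlap arbitrarily, since such supports
form a transversal matroid. Case (3) covers two overlapping estimates, with
bounds on the total sparsity and on the number of indices each estimate misses,
since the incidence matrix of two laminar families is totally unimodular. By
case (2), $\ell$ such estimates cost at most $2\ell+2$ in level, whatever $k$ is.
\end{Remark}

\begin{Remark}
The prior in Theorem~\ref{tcl} allows $\alpha\rho k$ indices in $\wT$ and
$k-\alpha\rho k$ outside it. This is a matroid, and for $N\ge(2+\rho)k$,
\[
L=L^*=\min\{2,\ 2+\rho-2\alpha\rho\}\,k,\qquad
L_w=k+\omega k+(1-\omega)\chi .
\]
Thus for $a\le L/2$ no decoder profits from an estimate with $\alpha\le\frac12$,
and for $\alpha>\frac12$ no decoder beats $\omega=0$. For $a=b=1$, unit columns
and $\omega=0$ we get back the condition of \cite{HSIG}. The level $L_w$ never
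exceeds \eqref{clevel}, and it is strictly smaller if $\omega<1$ and $0<\chi<a$.
The example offered for sharpness in \cite[Theorem 3.2]{CL} does not exclude
this. It assigns weighted norm $k$ to a vector with $k$ ones, which for
$\omega<1$ means that the estimate misses the support.
\end{Remark}

The last example shows that optimal weights can lie strictly between $0$ and $1$,
unlike those in \cite[Remark 10]{NSW}. It also shows that the hypothesis on $j$
in Theorem~\ref{tmain}(1) is necessary up to a factor of $5$.

\begin{Proposition}\label{pex}
Let $t\ge1$ be an integer, $|\wT|=4t$ and $N\ge5t$. Let $\F$ consist of the
subsets of $\wT$ of size at most $3t$ and the subsets of $\wT^c$ of size at
most $t$.
\begin{description}
\item[\rm(1)] One has $k=3t$, $L=4t$ and $L^*=14t/3$. The weight equal to $1/3$ on
$\wT$ and to $1$ elsewhere minimizes $L_w$.
\item[\rm(2)] If $a=b=1$ and $0\le j<(L^*-k)/5$, then $\Mcvx(\F^{+j})<L^*+2j$.
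\end{description}
\end{Proposition}

\begin{Remark}\label{rdep}
Some restriction on how $R$ depends on $A$ is needed for convexity to cost
anything. Let $A$ be injective on $\Sigma_\F$, and let $R$ be the gauge of the
compact set $\conv\{x\in\Sigma_\F:\|Ax\|_2\le1\}$. Suppose that $x\in\Sigma_\F$,
$\|Ax\|_2=1$, $Ax'=Ax$ and $R(x')\le R(x)$. Then $x'$ is a convex combination of
signals $x^l\in\Sigma_\F$ with $\|Ax^l\|_2\le1$. Strict convexity of the
Euclidean ball gives $Ax^l=Ax$, so $x'=x$. This regularizer recovers
$\Sigma_\F$, but its definition involves every admissible submatrix of $A$.
\end{Remark}

\begin{Remark}
For $j<L^*-k$ we do not determine $\Mcvx(\F^{+j})$ for every prior. If
$2a\le L+2j\le N$, it lies between $L+2j$ and $L^*+2j$. Orders $a$ above half the
level are not treated. The extremal matrices in Theorem~\ref{tmain} generally
have columns of unequal length, as \eqref{cond} permits, and we make no claim of
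optimality within the smaller class of matrices with unit columns.
\end{Remark}

\section{Proofs}\label{s4}

\begin{proof}[Proof of Lemma \ref{lroc}]
Suppose first that $s\le b$. The admissible $v$ form a polytope, and it suffices
to treat its vertices. A vertex has at most one entry with modulus in
$(0,\lambda)$, since two such entries could be moved in opposite directions
without changing $\|v\|_1$. Hence a vertex has at most $\lceil s\rceil\le b$
nonzero entries. It also satisfies
$\|v\|_2^2\le\|v\|_1\|v\|_\infty\le s\lambda^2$, and the claim follows from the
definition of $\theta_{a,b}$. If $s>b$, apply the first case with
$(b,s\lambda/b)$ in place of $(s,\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ldual}]
For $S,S'\in\F$ we have $|S\cup S'|\le\sum_i(1-w_i)+w(S)+w(S')\le L_w$, so
$L\le L^*$. On $[0,1]^N\times P$ consider
\[
\Phi(w,p)=\sum_i(1-w_i+2w_ip_i)=2\sum_ip_i+\sum_i(1-w_i)(1-2p_i).
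\]
Its maximum over $p$ is $L_w$, and its minimum over $w$ is
$\sum_i\min\{1,2p_i\}$. The minimax theorem gives
$L^*=\max_{p\in P}\sum_i\min\{1,2p_i\}$. Since $\F$ is closed under subsets,
replacing each $p_i$ by $\min\{p_i,\frac12\}$ keeps $p$ in $P$. This proves
\eqref{dual}.

For an optimal pair, $L^*\ge\Phi(w,p)=L^*+\sum_i(1-w_i)(1-2p_i)$. The terms of
the last sum are nonnegative, so all of them vanish. Finally, let $|S_0|=k$ with
$S_0\in\F$. Then
\[
L^*\ge k-w(S_0)+2\max_{S\in\F}w(S)\ge k+\max_{S\in\F}w(S).\qedhere
\]
\end{proof}

Both sufficiency statements rest on the following estimate. After the first step,
its proof follows the scheme of \cite{CZ}.

\begin{Lemma}\label{lkey}
Let $A$ satisfy the condition of level $M\ge2a$, and let $\Delta$ and $D_1$ be as
in Theorem~\ref{tw}. Let $c\in[0,2]^N$ with $\sum_ic_i\le M$, and let
$\kappa,\nu\ge0$. If
\[
\|h\|_1\le\sum_ic_i|h_i|+\kappa,\qquad
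|\langle Ah_{\max(a)},Ah\rangle|\le\nu\|h_{\max(a)}\|_2,
\]
then $\|h\|_2\le\sqrt{M/a}\;\nu/\Delta+D_1\kappa$.
\end{Lemma}

\begin{proof}
Assume $h\ne0$. Put $u=h_{\max(a)}$, $v=h-u$, $s=M-a$, $C=C_{a,b}(M)$ and
$\tau=\|u\|_2/\sqrt a$. Let $t$ be the $a$th largest modulus of an entry of $h$.
Then $\|v\|_\infty\le t\le\tau$ and $\|u\|_1\le a\tau$. Moreover,
\[
\sum_ic_i|h_i|\le Mt+2\sum_i\max\{|h_i|-t,0\}=(M-2a)t+2\|u\|_1 .
\]
Therefore $\|v\|_1\le(M-2a)t+\|u\|_1+\kappa\le s\tau+\kappa$. Lemma~\ref{lroc}
with $\lambda=\tau+\kappa/s$ now gives
\[
(1-\delta_a)\|u\|_2^2\le|\langle Au,Ah\rangle|+|\langle Au,Av\rangle|
\le\nu\|u\|_2+\sqrt a\,C\theta_{a,b}\,(\tau+\kappa/s)\|u\|_2 .
\]
After division by $\sqrt a\,\|u\|_2$ this reads
$\Delta\tau\le\nu/\sqrt a+C\theta_{a,b}\kappa/s$. It remains to note that
\[
\|h\|_2^2\le a\tau^2+\tau(s\tau+\kappa)=M\tau^2+\tau\kappa
\le\Big(\sqrt M\,\tau+\frac{\kappa}{2\sqrt M}\Big)^2 .\qedhere
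\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tw}]
Let $h=\widehat x-x$, $T\in\F^{+j}$ and $\kappa=2\|x_{T^c}\|_{1,w}$. From
$\|x+h\|_{1,w}\le\|x\|_{1,w}$ and the triangle inequality,
\[
\|h_{T^c}\|_{1,w}\le\|h_T\|_{1,w}+\kappa .
\]
This is the inequality $\|h\|_1\le\sum_ic_i|h_i|+\kappa$ with
\begin{equation}\label{cdef}
c_i=1+w_i\quad(i\in T),\qquad c_i=1-w_i\quad(i\notin T).
\end{equation}
Here $c\in[0,2]^N$ and $\sum_ic_i=\sum_i(1-w_i)+2w(T)\le L_w+2j\le M$.

For $\mathcal B^{l_2}(\varepsilon)$ we have $\|Ah\|_2\le2\varepsilon$, so
Lemma~\ref{lkey} applies with $\nu=2\varepsilon\sqrt{1+\delta_a}$. For
$\mathcal B^{DS}(\varepsilon)$ we have $\|A^TAh\|_\infty\le2\varepsilon$, so it
applies with $\nu=2\varepsilon\sqrt a$. This gives \eqref{err}. The last
assertion is the case of an optimal $w$, $\varepsilon=0$ and
$x\in\Sigma_{\F^{+j}}$.
\end{proof}

For the converses we need matrices with a prescribed null vector. The extremal
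matrices of \cite{DG,CZ,CL} are multiples of orthogonal projections along the
null vector. We change the diagonal as well, so that only the ratio
$\|h\|_1/\|h\|_\infty$ matters.

\begin{Lemma}\label{lmatrix}
Let $h\in\R^N$ satisfy
\begin{equation}\label{flat}
\|h\|_\infty=1,\quad\|h\|_1=M\ge2a,\quad\text{and either }a+b\le M
\text{ or }h\in\{0,\pm1\}^N .
\end{equation}
Then there is $A\in\R^{(N-1)\times N}$ with $\ker A=\R h$ that satisfies the
condition of every level $M'\in[a,M)$.
\end{Lemma}

\begin{proof}
Let $D$ be diagonal, with $D_{ii}=1/|h_i|$ if $h_i\ne0$ and $D_{ii}=1$ otherwise.
Then $D_{ii}\ge1$, the vector $\sigma=Dh$ is the sign vector of $h$, and
$h^TDh=M$. By the Cauchy--Schwarz inequality for the inner product defined by
$D$, the matrix
\[
G=D-\frac1M\sigma\sigma^T
\]
is positive semidefinite with kernel $\R h$. Choose $A$ with $A^TA=\gamma G$,
where $\gamma=1/\max_iD_{ii}$, and put $s=M-a$. For $a$-sparse $u$,
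\[
\gamma\Big(1-\frac aM\Big)\|u\|_2^2\le\|Au\|_2^2\le\|u\|_2^2 ,
\]
so $\delta_a\le1-\gamma s/M$.

Let $u$ and $v$ have disjoint supports of sizes at most $a$ and $b$, meeting
$\supp h$ in $a'$ and $b'$ indices. Then
\[
|\langle Au,Av\rangle|=\frac\gamma M\,|\sigma^Tu|\,|\sigma^Tv|
\le\frac{\gamma\sqrt{a'b'}}M\,\|u\|_2\|v\|_2 .
\]
We claim that $a'b'\le a\min\{b,s\}$. This is clear if $b\le s$. Otherwise $h$
has exactly $M$ nonzero entries, and $a'b'\le a'(M-a')\le as$ because
$a'\le a\le M/2$. Since $C_{a,b}(M)=s/\sqrt{a\min\{b,s\}}$, we obtain
$C_{a,b}(M)\theta_{a,b}\le\gamma s/M$. For $M'<M$ it follows that
\[
\delta_a+C_{a,b}(M')\theta_{a,b}
\le1-\frac{\gamma s}M\Big(1-\frac{C_{a,b}(M')}{C_{a,b}(M)}\Big)<1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tall}]
Let $A$ satisfy the condition of level $L$, and let $x,x'\in\Sigma_\F$ with
$Ax=Ax'$. The vector $h=x-x'$ has at most $L$ nonzero entries. Lemma~\ref{lkey}
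with $c=\one_{\supp h}$ and $\kappa=\nu=0$ gives $h=0$.

Conversely, take $S,S'\in\F$ with $|S\cup S'|=L$ and apply Lemma~\ref{lmatrix} to
$h=\one_{S\cup S'}$. The resulting matrix satisfies the condition of every level
below $L$. It maps the distinct signals $\one_S$ and $-\one_{S'\setminus S}$ to
the same vector.
\end{proof}

The next lemma reduces a lower bound for all regularizers to the construction of
one finite set of signals.

\begin{Lemma}\label{ltrap}
Let $\mathcal G$ be a prior and let $K\subseteq\Sigma_{\mathcal G}$ be finite and
nonempty. Suppose that for each $x\in K$ the convex cone generated by $K-x$
contains a vector $h$ satisfying \eqref{flat}, with the same $M$ for all $x$.
Then $\Mcvx(\mathcal G)\ge M$.
\end{Lemma}

\begin{proof}
Given a regularizer $R$, let $x$ maximize $R$ on $K$, and take the corresponding
$h$. For small $t>0$ the point $x+th$ lies in $\conv K$, so $R(x+th)\le R(x)$.
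Hence $R$ does not recover $\Sigma_{\mathcal G}$ from the matrix of
Lemma~\ref{lmatrix}, which satisfies the condition of every level below $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
The upper bounds follow from Theorem~\ref{tw}. In case (2) we apply it to $\F^m$,
for which the repeated weights give the value $mL^*$.

For the lower bounds, let $p$ be optimal in \eqref{dual}. Let $\pi$ be a
probability distribution on $\F$ with $\sum_S\pi(S)\one_S=p$, and let $\mathcal S$
be the family of sets with $\pi(S)>0$. Since \eqref{dual} is a linear program in
$\pi$ with rational data, we may choose $p$ and $\pi$ rational. Put
\[
q_i=\frac{p_i}{1-p_i}\in[0,1],\qquad
\xi^S=\sum_{i\in S}(1+q_i)\,e_i\quad(S\in\mathcal S).
\]
Since $p_i(1+q_i)=q_i$, we have
\begin{equation}\label{mean}
\sum_S\pi(S)\,\xi^S=q,\qquad
(q-\xi^S)_i=\begin{cases}-1,&i\in S,\\ q_i,&i\notin S.\end{cases}
\end{equation}
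Thus $\|q-\xi^S\|_\infty\le1$, and
\begin{equation}\label{avg}
\sum_S\pi(S)\,\|q-\xi^S\|_1=\sum_i\big(p_i+(1-p_i)q_i\big)=2\sum_ip_i=L^* .
\end{equation}
The directions from the signals $\xi^S$ to their mean therefore have the required
$l_1$ norm on average. Lemma~\ref{ltrap} needs it at every signal. We use the
extra indices, or the extra frames, to remove the fluctuation.

\smallskip
(1) If $j=0$, then $L^*\le k\le L\le L^*$, and Theorem~\ref{tall} gives the lower
bound. So let $j\ge1$.

\emph{Step 1: the set $K$.} Put $g_i=1-q_i\ge0$, and let $w$ be optimal in
\eqref{LL}. Let $i\in S\in\mathcal S$, so that $p_i>0$. If $p_i=\frac12$, then
$g_i=0$. Otherwise $g_i<1=w_i$ by Lemma~\ref{ldual}. Hence either $g(S)=0$ or
$g(S)<w(S)\le L^*-k\le j$. In both cases $g(S)<j$, so we can fix $\eta>0$ with
\[
\beta_S:=\frac{g(S)+\eta}{j}\in(0,1]\qquad\text{for all }S\in\mathcal S .
\]
Let $K$ consist of the vectors
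\[
x^{S,J}=\xi^S+\beta_S\one_J,\qquad
S\in\mathcal S,\quad J\subseteq[N]\setminus S,\quad|J|=j .
\]
They lie in $\Sigma_{\F^{+j}}$, and by the choice of $\beta_S$,
\begin{equation}\label{mass}
\sum_ix^{S,J}_i=2|S|+\eta .
\end{equation}

\emph{Step 2: a direction towards a mean.} Fix $x=x^{S,J}\in K$ and put
\[
Z=\{i\notin S\cup J:\ p_i\le\tfrac14\}.
\]
Since $\sum_ip_i\le k$, at most $4k$ indices have $p_i>\frac14$. Hence
$|Z|\ge N-5k-j\ge k+5j$. Draw $S'$ according to $\pi$, and then draw $J'$
uniformly among the $j$-subsets of $Z\setminus S'$. That set has at least $5j$
elements. By \eqref{mean}, the expectation of $x^{S',J'}$ has the form
$q+\zeta$, where $\zeta$ is supported in $Z$ and $0\le\zeta_i\le\frac15$.

The vector $f=q+\zeta-x$ lies in the cone generated by $K-x$, and
\[
f_i=-1\ \ (i\in S),\qquad f_i=q_i-\beta_S\in[-1,1]\ \ (i\in J),\qquad
f_i=q_i+\zeta_i\ \ (i\notin S\cup J).
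\]
The expectation of $2|S'|$ is $2\sum_ip_i=L^*$. So \eqref{mass} gives
$\sum_if_i=L^*-2|S|$.

\emph{Step 3: correction on $J$.} For $i\in J$ and $l\in Z$,
\[
x^{S,(J\setminus\{i\})\cup\{l\}}-x=\beta_S(e_l-e_i).
\]
As $\beta_S>0$ and $1+f_i\ge0$, the cone generated by $K-x$ also contains
\[
h=f+\sum_{i\in J}(1+f_i)\Big(\frac{\one_Z}{|Z|}-e_i\Big).
\]
This vector equals $-1$ on $S\cup J$. For $l\in Z$ we have $q_l\le\frac13$, so
\[
0\le h_l\le\frac13+\frac15+\frac{2j}{|Z|}\le\frac13+\frac15+\frac25<1 .
\]
At all other indices $h_l=q_l\in[0,1]$. The correction does not change the sum of
the entries. Therefore $\|h\|_\infty=1$ and
\[
\|h\|_1=\sum_ih_i+2|S\cup J|=(L^*-2|S|)+2(|S|+j)=L^*+2j .
\]
Lemma~\ref{ltrap} gives $\Mcvx(\F^{+j})\ge L^*+2j$.

\smallskip
(2) Let $m_0$ be a common denominator of the numbers $\pi(S)$, and let $m_0$
divide $m$. Take a list $S_1,\dots,S_m$ in which each $S$ occurs $m\pi(S)$ times.
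Let $K$ consist of the vector $(\xi^{S_1},\dots,\xi^{S_m})$ and all cyclic shifts
of its frames. By \eqref{mean}, the average of the $m$ shifts is $(q,\dots,q)$.
For $x\in K$ put $h=(q,\dots,q)-x$. Some $S_l$ is nonempty, so $\|h\|_\infty=1$,
and \eqref{avg} gives $\|h\|_1=mL^*$. Lemma~\ref{ltrap} yields
$\Mcvx(\F^m)\ge mL^*$.

For general $m$, use this construction on $m_0\lfloor m/m_0\rfloor$ frames and
set the other frames to zero. For fixed $a,b$ and large $m$ we get
$(m-m_0)L^*\le\Mcvx(\F^m)\le mL^*$, which proves the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tgap}]
The weight $w=\one_{[N]}$ gives $L_w=2k$. If $S_0\in\F$ has size $k$, then
$w=\one_{S_0^c}$ gives
\[
L_w=k+2\max_{S\in\F}|S\setminus S_0|\le k+2(L-k)=2L-k .
\]
Since $\frac13(2k)+\frac23(2L-k)=\frac43L$, we obtain \eqref{gap}. (The
reciprocal $\frac34=1-(1-\frac12)^2$ is the familiar rounding ratio for coverage
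problems; compare \cite{AS}.) The bound on $\Mcvx(\F)$ follows from
Theorems~\ref{tw} and~\ref{tall}.

For the example, identify a set $U\subseteq[N]$ with $\mathbb F_2^d\setminus\{0\}$.
For each linear form $\phi$ on $\mathbb F_2^d$, including $\phi=0$, let
$S_\phi=\{i\in U:\phi(i)=1\}$. These are the supports of the words of the simplex
code. Let $\F$ consist of all their subsets. Two distinct nonzero forms vanish
together at exactly $2^{d-2}$ points, so $L=3\cdot2^{d-2}$. The weight
$w=\one_{U^c}$ gives $L^*\le|U|=2^d-1$.

Each point of $U$ lies in exactly half of the sets $S_\phi$. Hence
$\frac12\one_U$ is the average of $K=\{\one_{S_\phi}\}$. For $x\in K$, the vector
$h=2(\frac12\one_U-x)$ has entries $\pm1$ on $U$ and $0$ elsewhere. By
Lemma~\ref{ltrap}, $\Mcvx(\F)\ge2^d-1$. Theorems~\ref{tw} and~\ref{tall} now give
both stated values.

Finally, let $A$ be the matrix of Lemma~\ref{lmatrix} for $h=\one_U$. Let $R$ be
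a regularizer invariant under sign changes, and let $x$ maximize $R$ on $K$. The
vector $x-\frac12\one_U$ has the same image under $A$ as $x$. Its entries are
$\pm\frac12$ on $U$ and $0$ elsewhere, so
$R(x-\frac12\one_U)=R(\frac12\one_U)\le R(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pnogap}]
(1) For $w=\one_Y$ we have $L_w=N-|Y|+2\rk(Y)$. By Lemma~\ref{lmat} this equals
$L$ for some $Y$, and $L\le L^*$ by Lemma~\ref{ldual}.

(2) Let $p$ be optimal in \eqref{dual}; note that $Bp\le r$. The polytope
\[
Q=\{(u,v):\ u,v\ge0,\ u+v\le\one_{[N]},\ Bu\le r,\ Bv\le r\}
\]
contains $(p,p)$. So it has a vertex $(u,v)$ with $\sum_i(u_i+v_i)\ge L^*$. Call
$i$ fractional if $(u_i,v_i)$ is none of $(0,0)$, $(1,0)$, $(0,1)$. Such a pair
can move both ways along some line while staying in the triangle spanned by these
three points. If more than $2\ell$ indices were fractional, a nontrivial
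combination of their moves would preserve both $Bu$ and $Bv$, and $(u,v)$ would
not be a vertex. Thus at most $2\ell$ indices are fractional. Since $B\ge0$, the
sets $S=\{i:u_i=1\}$ and $S'=\{i:v_i=1\}$ lie in $\F$, and
$|S\cup S'|\ge L^*-2\ell$.

(3) The vector $2p$ lies in $\{u\in[0,1]^N:Bu\le2r\}$. By Lemma~\ref{ltu} there
is a set $U$ with $|U|\ge L^*$ and $B\one_U\le2r$. Partition it as $U=S\cup S'$
as in that lemma. For every row $l$ we get $2(B\one_S)_l\le2r_l+1$, so
$(B\one_S)_l\le r_l$ by integrality. The same holds for $S'$. Hence $S,S'\in\F$
and $L\ge|U|\ge L^*$.

The final statement follows from Theorems~\ref{tw} and~\ref{tall}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pex}]
Let $w$ equal $\omega$ on $\wT$ and $1$ elsewhere.

(1) The values of $k$ and $L$ are immediate. We have
$L_w=4t(1-\omega)+2t\max\{3\omega,1\}$, which is $14t/3$ at $\omega=\frac13$. For
the reverse bound, draw a uniform $3t$-subset of $\wT$ with probability
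$\frac23$, and a fixed $t$-subset of $\wT^c$ with probability $\frac13$. Then
$p_i=\frac12$ on $\wT$, all other $p_i$ are at most $\frac13$, and
$2\sum_ip_i=14t/3$. Now use \eqref{dual}.

(2) The hypothesis says that $j<t/3$. Put $M=4t+2t\omega+2j$. The inequality
\begin{equation}\label{exineq}
t+j<\omega(M-t-j)
\end{equation}
holds at $\omega=\frac13$, and hence for some $\omega\in(0,\frac13)$. For this
$\omega$ we have $M<L^*+2j$.

Let $A$ satisfy the condition of level $M$, that is,
$\delta_1+(M-1)\theta_{1,1}<1$, and let $h\in\ker A$ be nonzero. The coordinate
of $A^TAh=0$ at a largest entry of $h$ gives
\[
(1-\delta_1)\|h\|_\infty\le\theta_{1,1}\big(\|h\|_1-\|h\|_\infty\big).
\]
So $\|h\|_1>M\|h\|_\infty$. Scale $h$ so that $\|h\|_1=M$ and $\|h\|_\infty<1$.
By the triangle inequality, recovery follows if
$\|h_T\|_{1,w}<\|h_{T^c}\|_{1,w}$ for every $T=S\cup J$ with $S\in\F$ and
$|J|\le j$.

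If $S\subseteq\wT$, then the vector $c$ in \eqref{cdef} has
$\sum_ic_i\le4t(1-\omega)+6t\omega+2j=M$. Hence $\sum_ic_i|h_i|<M=\|h\|_1$, which
is the required inequality. Otherwise $|T|\le t+j$, and \eqref{exineq} gives
\[
\|h_T\|_{1,w}\le\|h_T\|_1<t+j<\omega(M-t-j)
<\omega\|h_{T^c}\|_1\le\|h_{T^c}\|_{1,w}.\qedhere
\]
\end{proof}

\end{document}
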